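\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}

\title{\bf\large ALMOST SURE UNIQUENESS OF THE MAXIMUM LIKELIHOOD ESTIMATOR IN LINKED FACTOR ANALYSIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linked factor analysis fits one model with $q$ factors to $K$ data sets that record different subsets of $d$ variables. Vinci (2024) stated that the maximum likelihood estimator (MLE) is unique exactly when the subsets are $q$-linked. We show that this condition is neither necessary nor sufficient, and we give the correct one. For every observation pattern, the MLE is almost surely unique at all sufficiently large sample sizes if and only if a generic positive semidefinite matrix of rank $q$ is determined by its off-diagonal entries at the jointly observed pairs. Uniqueness then holds with probability one as soon as each data set has of order $Kq^2$ observations, whatever the value of $d$, and whether or not the model is correct. We also give explicit criteria: a parameter count for decomposable patterns, a rank test for large subsets, and the sharp subset size, $q+3$, at which $q$-linkage becomes sufficient when $d>2q$.
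\end{abstract}

\section{Introduction}

Factor models describe many correlated measurements through a few latent variables. In the Gaussian model, a centered $d$-dimensional observation is written as $\Lambda Z+\varepsilon$, where $\Lambda\in\R^{d\times q}$, the vectors $Z\sim N(0,I_q)$ and $\varepsilon\sim N(0,\Psi)$ are independent, and $\Psi$ is diagonal. Its covariance matrix is
\begin{equation}\label{eq:cov}
\Sigma=\Lambda\Lambda^\T+\Psi .
\end{equation}
Since $\Lambda$ can be rotated freely, the most one can estimate is the pair $(\Lambda\Lambda^\T,\Psi)$. Anderson and Rubin (1956) gave a rank condition under which $\Sigma$ determines this pair. Bekker and ten Berge (1997) proved that it does so generically when $(d-q)^2>d+q$, that is, strictly below the Ledermann bound.

Under structural missingness, the data come from $K$ experiments that record the variable sets $V_1,\ldots,V_K$, and some pairs of variables are never seen together. Bishop and Yu (2014) recovered a low-rank matrix from such blocks when its diagonal is observed, and Ahfock et al.\ (2021) gave sufficient conditions for identifying a factor model from two blocks. Vinci (2024) developed maximum likelihood estimation for general $K$ under the name \emph{Linked Factor Analysis} (LINFA). His Theorem~3.1 states that, for $q<(d-1)/2$, the MLE of $\Sigma$ can be unique if and only if the blocks are \emph{$q$-linked}: the graph joining two blocks that share at least $q$ variables must be connected. His asymptotic theory assumes the same condition.

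Two problems remain. First, $q$-linkage does not characterize identifiability; Section~\ref{sec:linkage} gives counterexamples in both directions. Second, identifiability can only hold outside a null set of parameters, and this does not by itself make an MLE unique. An estimator may fall in a null set with positive probability, as Heywood cases do. For a simple example, take one observation from $N(\mu(t),I_2)$ with $\mu(t)=(t^2-1)^2(1,t)$. Every $t\ne\pm1$ is identifiable, yet all observations near $(-1,0)$ have the two MLEs $t=\pm1$.

Our main result, Theorem~\ref{theo:main}, shows that this cannot happen in LINFA. For every observation pattern, generic identifiability is equivalent to almost sure uniqueness of the MLE in finite samples. The result covers estimates on the boundary of the parameter space, and data sets with far fewer observations than variables.

We are not aware of an earlier result of this kind even for $K=1$. For complete data, Robertson and Symons (2007) studied when maximum likelihood is feasible with a singular sample covariance matrix, and Gross et al.\ (2017) studied multiple roots of the likelihood equations. Cox (2020) proves almost sure uniqueness of global minimizers by differentiating with respect to the data. We use that idea for the fitted covariance blocks, but it cannot separate two parameters with the same likelihood function. The same obstacle arises for best low-rank tensor approximations (Qi et al., 2016). We overcome it with the classical averaging method of rigidity theory (see Connelly and Whiteley, 2010).

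Section~\ref{sec:model} fixes the notation. Section~\ref{sec:unique} states the uniqueness theorem, Section~\ref{sec:linkage} turns it into explicit conditions on the blocks, and Section~\ref{sec:asym} gives the asymptotic consequences. Section~\ref{sec:concl} lists what is left open. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:lemmas}.

\section{The Linked Factor Analysis Model}\label{sec:model}

\subsection{Framework}
Let $1\le q<d$. A \emph{design} is a family of nonempty blocks $V_1,\ldots,V_K$ with union $V=\{1,\ldots,d\}$. Put $O=\bigcup_kV_k\times V_k$. Let $G=(V,E)$ be the graph, without loops, in which two variables are adjacent when some block contains both.

The data are $X=(X_1,\ldots,X_K)$, where the rows of $X_k\in\R^{n_k\times|V_k|}$ are the observations on $V_k$. As in Vinci (2024), the mean is taken to be zero. We write $\lambda_i^\T$ for the $i$-th row of $\Lambda$, $\psi_i=\Psi_{ii}$, and $\Gamma=\Lambda\Lambda^\T$. The restrictions of $\Lambda,\Psi,\Sigma$ to $V_k$ are $\Lambda_k,\Psi_k,\Sigma_k$. Up to a constant, minus twice the log-likelihood of $\theta=(\Lambda,\Psi)$ is
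\begin{equation}\label{eq:f}
f(\theta;X)=\sum_{k=1}^K\big\{n_k\log\det\Sigma_k+\tr(X_k\Sigma_k^{-1}X_k^\T)\big\}.
\end{equation}
It depends on $\theta$ only through $z=\Phi(\theta):=\Sigma_O$, and we also write it as $f(z;X)$.

Fix $b>0$, which may be arbitrarily small. An \emph{MLE} is a global minimizer of $f$ on
\begin{equation}
\Theta_b=\{(\Lambda,\Psi):\ \Lambda\in\R^{d\times q},\ \psi_1,\ldots,\psi_d\ge b\}.
\end{equation}
One always exists, because $\Sigma_k\succeq bI$ and hence $f\to\infty$ as $\|\theta\|\to\infty$. We call the MLE \emph{unique} if all minimizers have the same $(\Gamma,\Psi)$, and thus the same $\Sigma$. Let $\mathcal S_r$ be the manifold of positive semidefinite $d\times d$ matrices of rank $r$. The number of free parameters is
\begin{equation}
\kappa=d+\dim\mathcal S_q=d(q+1)-q(q-1)/2 .
\end{equation}

\subsection{Completability}
The diagonal of $\Sigma$ can be absorbed by $\Psi$, so the relevant map is
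\begin{equation}
F(\Lambda)=(\lambda_i^\T\lambda_j)_{\{i,j\}\in E}.
\end{equation}

\begin{definition}[\sc $q$-completability]\label{def:compl}
A design is $q$-completable if, for Lebesgue almost every $\Lambda\in\R^{d\times q}$, every $\Lambda'\in\R^{d\times q}$ with $F(\Lambda')=F(\Lambda)$ satisfies $\Lambda'\Lambda'^\T=\Lambda\Lambda^\T$.
\end{definition}

This is global completability of the loopless graph $G$, in the sense of Singer and Cucuringu (2010) and Jackson et al.\ (2014). It holds exactly when $\Sigma_O$ determines $(\Gamma,\Psi)$ for almost every $\theta\in\Theta_b$. Indeed, if $F(\Lambda')=F(\Lambda)$ and all $\psi_i$ are large enough, then $\psi_i'=\psi_i+\|\lambda_i\|^2-\|\lambda_i'\|^2$ exceeds $b$ and gives $\Sigma'_O=\Sigma_O$.

\section{Maximum Likelihood Estimation}

\subsection{Uniqueness}\label{sec:unique}
Define
\begin{equation}\label{eq:nstar}
n_*=\tfrac12Kq(3q+5)+4q+2 .
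\end{equation}

\begin{theorem}[\sc Almost sure uniqueness of the MLE]\label{theo:main}
Consider an arbitrary design.
\begin{enumerate}
\item[(i)] If it is $q$-completable and $n_k\ge\min\{|V_k|,n_*\}$ for all $k$, then the MLE is unique for Lebesgue almost every $X$.
\item[(ii)] If it is not $q$-completable and $n_k\ge|V_k|$ for all $k$, then the MLE is not unique on a nonempty open set of data. If $d>2q$, the same is true of the MLE of $\Sigma$.
\end{enumerate}
Both statements remain true if the constraints $\psi_i\ge b$ are replaced by $\psi_i>0$, except that in (i) a minimizer need not then exist.
\end{theorem}

Thus, for any fixed sample sizes $n_k\ge|V_k|$, the MLE is unique with probability one if and only if the design is $q$-completable. Part~(i) applies to every data distribution with a density, and $n_*$ does not depend on $d$. The last sentence of the theorem covers the optimization problem in Equation~(3.1) of Vinci (2024).

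The main step is a stronger statement: the estimated loadings are generic, even when some $\hat\psi_i$ equal $b$. Call a semialgebraic set $\mathcal B\subseteq\mathcal S_0\cup\cdots\cup\mathcal S_q$ \emph{thin} if $\mathcal B\cap\mathcal S_r$ has empty interior in $\mathcal S_r$ for every $r$.

\begin{theorem}[\sc Genericity of the MLE]\label{theo:generic}
Under the assumptions of Theorem~\ref{theo:main}(i), let $\mathcal B$ be thin. Then, for almost every $X$, no MLE has $\hat\Lambda\hat\Lambda^\T\in\mathcal B$.
\end{theorem}

The idea is as follows. Suppose the MLE lands with positive probability in a family of loading matrices. The likelihood equations then force every direction to be tangent to the family, up to a direction $\Delta$ with $dF_\Lambda\Delta=0$. So the matrices $\Lambda+\Delta$ fill an open set. Since $F$ is quadratic, $F(\Lambda+\Delta)=F(\Lambda-\Delta)$, and this contradicts completability if the family is thin. Theorems~\ref{theo:main} and~\ref{theo:generic} are proved in Appendix~\ref{app:unique}.

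\subsection{Linkage conditions}\label{sec:linkage}
We now show how to read completability from the blocks. By Theorem~\ref{theo:main}, each result below is also a result on the uniqueness of the MLE. The proofs are in Appendix~\ref{app:linkage}.

\subsubsection{Linked designs}
Given a numbering of the variables, let
\[
m_i=\max_{k:\,i\in V_k}|V_k\cap\{1,\ldots,i-1\}| .
\]

\begin{theorem}[\sc Linkage with a parameter count]\label{theo:count}
A $q$-linked design is $q$-completable if $d+\sum_{i=1}^dm_i>\kappa$ for some numbering of the variables.
\end{theorem}

No single block needs to identify its own factor model. For $K=1$ the inequality reads $(d-q)^2>d+q$, and we recover the theorem of Bekker and ten Berge (1997). Theorem~\ref{theo:main} then shows that the classical factor analysis MLE is almost surely unique strictly below the Ledermann bound, once $n_1\ge\min\{d,n_*\}$.

\begin{corollary}[\sc Block size]\label{coro:size}
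A $q$-linked design whose blocks all have at least $q+s$ variables is $q$-completable if $(d-q)(s-1)>2q$. In particular, blocks of size at least $q+3$ suffice whenever $d>2q$.
\end{corollary}

\subsubsection{Decomposable designs}
A block contained in another block does not affect $G$ and can be discarded when checking completability. Call a design \emph{decomposable} if no block contains another and the blocks can be ordered so that, for each $k\ge2$,
\begin{equation}\label{eq:rip}
U_k:=V_k\cap(V_1\cup\cdots\cup V_{k-1})\subseteq V_{j(k)}\quad\text{for some }j(k)<k.
\end{equation}
This covers all two-block designs and all serial designs, in which the blocks are intervals.

\begin{theorem}[\sc Ledermann bound for decomposable designs]\label{theo:decomp}
A decomposable design with $d+|E|\ne\kappa$ is $q$-completable if and only if it is $q$-linked and $d+|E|>\kappa$.
\end{theorem}

For example, take the $q$-linked serial design $V_k=\{(k-1)s+1,\ldots,ks+q\}$. Here $d=q+Ks$ and
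\[
d+|E|-\kappa=\tfrac12(d-q)(s-1)-q .
\]
So the threshold $2q$ in Corollary~\ref{coro:size} is sharp, apart from the case of equality. With $s=1$ the design is not completable for any $d$, which shows that \emph{$q$-linkage is not sufficient}. When $q=1$ this is seen directly by multiplying the loadings alternately by $c$ and $1/c$. With $s=2$, $K=q-1$ and $q\ge4$, we get a non-completable design with $q<(d-1)/2$. Hence $q+3$ cannot be replaced by $q+2$.

\subsubsection{Designs with large blocks}
A graph is \emph{generically globally rigid} in $\R^m$ if a generic placement of its vertices in $\R^m$ is determined, up to isometry, by its edge lengths. Once $\Psi$ is identified, completability reduces to this notion. The next theorem is a translation of results of Connelly (2005), Gortler et al.\ (2010), and Connelly and Whiteley (2010); what is new is its consequence for the MLE.

\begin{theorem}[\sc Rigidity condition]\label{theo:rigid}
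Let $q\ge2$. Suppose every variable is covered by a subfamily of blocks that is $q$-completable as a design on its own union. This holds, for instance, if all $|V_k|\ge q+s$ with $s\ge1$ and $s(s-1)>2q$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] the design is $q$-completable;
\item[(b)] $G$ is generically globally rigid in $\R^{q-1}$;
\item[(c)] for almost every $\Lambda$, some symmetric $\Omega$ that vanishes outside $O$ has $\Omega\Lambda=0$ and $\rank\Omega=d-q$.
\end{enumerate}
\end{theorem}

Condition (c) can be tested by linear algebra at a random $\Lambda$. For $q=2$, condition (b) says that $G$ is $2$-connected. For $q=3$, it says that $G$ is $3$-connected and stays rigid in the plane after the removal of any edge (Jackson and Jord\'an, 2005). For every $q$, it holds if $G$ is $q(q-1)$-connected (Vill\'anyi, 2025).

Now take $K=q(q-1)+1$ blocks of size at least $2q+1$, with any two sharing exactly one variable and no variable in three blocks. A vertex cut of $G$ splits the blocks into two groups, of sizes $a$ and $K-a$, and contains the $a(K-a)\ge q(q-1)$ variables they share. So the design is $q$-completable although it is not even $2$-linked. Thus \emph{$q$-linkage is not necessary} for any $q\ge2$.

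\subsection{Statistical properties of the MLE}\label{sec:asym}
Completability also replaces $q$-linkage in the asymptotic theory, and no upper bound on the parameters is needed. Let $n=\sum_kn_k$.

\begin{corollary}[\sc Consistency and asymptotic normality]\label{coro:asym}
Let the design be $q$-completable and $n_k/n\to p_k>0$. For almost every $\Lambda^*$ and every $\Psi^*$ with all $\psi_i^*>b$, the following holds under the model with these parameters. The MLE $(\hat\Gamma,\hat\Psi)$ is consistent. In any smooth local coordinates $\vartheta$ on $\mathcal S_q\times\R^d$, the information matrix defined by
\[
\dot\vartheta^\T\mathcal I\dot\vartheta=\tfrac12\sum_kp_k\tr\{(\Sigma_k^{-1}\dot\Sigma_k)^2\}
\]
at the true value is positive definite, and $\sqrt n(\hat\vartheta-\vartheta^*)\to N(0,\mathcal I^{-1})$ in distribution. Twice the log-likelihood ratio converges in distribution to $\chi^2_\kappa$.
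\end{corollary}

The proof is in Appendix~\ref{app:asym}.

\section{Conclusions}\label{sec:concl}
We showed that $q$-completability is the exact condition for almost sure uniqueness of the LINFA MLE, and we made it explicit for linked, decomposable and large-block designs. Several questions are not settled here. We give no combinatorial description of completability for arbitrary designs, and Theorem~\ref{theo:decomp} omits the case $d+|E|=\kappa$, although Theorem~\ref{theo:main} applies to all these designs. The converse in Theorem~\ref{theo:main}(ii) is proved only for $n_k\ge|V_k|$, and we do not claim that $n_*$ is optimal. Finally, our results concern the global maximum and do not exclude other local maxima.

\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt
Ahfock, D., Pyne, S., and McLachlan, G.~J. (2021). Data fusion using factor analysis and low-rank matrix completion. \emph{Stat. Comput.} 31, 58.

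Anderson, T.~W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 5, 111--150.

Bekker, P.~A. and ten Berge, J.~M.~F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra Appl.} 264, 255--263.

Bishop, W.~E. and Yu, B.~M. (2014). Deterministic symmetric positive semidefinite matrix completion. \emph{Adv. Neural Inf. Process. Syst.} 27.

Connelly, R. (2005). Generic global rigidity. \emph{Discrete Comput. Geom.} 33, 549--563.

Connelly, R. and Whiteley, W. (2010). Global rigidity: the effect of coning. \emph{Discrete Comput. Geom.} 43, 717--735.

Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Ann. Statist.} 48, 584--606.

Gortler, S.~J., Healy, A.~D., and Thurston, D.~P. (2010). Characterizing generic global rigidity. \emph{Amer. J. Math.} 132, 897--939.

Gross, E., Petrovi\'c, S., Richards, D., and Stasi, D. (2017). The multiple roots phenomenon in maximum likelihood estimation for factor analysis. arXiv:1702.04477.

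Jackson, B. and Jord\'an, T. (2005). Connected rigidity matroids and unique realizations of graphs. \emph{J. Combin. Theory Ser. B} 94, 1--29.

Jackson, B., Jord\'an, T., and Tanigawa, S. (2014). Combinatorial conditions for the unique completability of low-rank matrices. \emph{SIAM J. Discrete Math.} 28, 1797--1819.

Qi, Y., Comon, P., and Lim, L.-H. (2016). Semialgebraic geometry of nonnegative tensor rank. \emph{SIAM J. Matrix Anal. Appl.} 37, 1556--1580.

Robertson, D. and Symons, J. (2007). Maximum likelihood factor analysis with rank-deficient sample covariance matrices. \emph{J. Multivariate Anal.} 98, 813--828.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.} 31, 1621--1641.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Vill\'anyi, S. (2025). Every $d(d+1)$-connected graph is globally rigid in $\R^d$. \emph{J. Combin. Theory Ser. B} 173, 1--13.

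Vinci, G. (2024). Linked factor analysis. arXiv:2401.02953.
\par\endgroup

\appendix

\section{Proofs of Main Results}\label{app:proofs}

We use the following standard facts about semialgebraic sets (van den Dries, 1998).
\begin{enumerate}
\item[(S1)] A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic subset of $\R^N$ is null if and only if it has empty interior, if and only if its dimension is less than $N$.
\item[(S2)] Semialgebraic maps do not increase dimension. If all fibers of $A\to A'$ have dimension at most $c$, then $\dim A\le\dim A'+c$.
\item[(S3)] A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map splits into finitely many semialgebraic $C^1$ manifolds on which the map is $C^1$. The splitting can be chosen to refine any given finite semialgebraic partition.
\item[(S4)] Let $P$ be a polynomial map on $\R^N$ whose differential has maximal rank $m$. For almost every $x$, $\rank dP_x=m$ and $P(\R^N)$ is an $m$-dimensional $C^1$ submanifold near $P(x)$.
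\end{enumerate}
Fact (S4) holds because the remaining points of the image form a set of dimension less than $m$, whose preimage has empty interior.

Put $W=\Psi^{-1}\Lambda$ and $C_k=I_q+W_k^\T\Psi_kW_k$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
\Sigma_k^{-1}=\Psi_k^{-1}-W_kC_k^{-1}W_k^\T,\qquad \Sigma_k^{-1}\Lambda_k=W_kC_k^{-1}.
\end{equation}
Let $N=\sum_kn_k|V_k|$ be the dimension of the data space. Let $\mathcal G$ be the set of $X$ for which every square submatrix of every $X_k$ is nonsingular; it is open and has full measure. For $X\in\mathcal G$ and diagonal $D$, the rank of $X_kD$ is the minimum of $n_k$ and the number of nonzero entries of $D$. Since $n_*\ge2q+2$, the condition $n_k\ge\min\{|V_k|,n_*\}$ gives
\begin{equation}\label{eq:sparse}
\rank(X_kD)\le m\le2q+1\ \Longrightarrow\ D\text{ has at most }m\text{ nonzero entries}.
\end{equation}

For $S\subseteq V_k$, let $\R^S$ be the corresponding coordinate subspace of $\R^{V_k}$. Call $(\theta,X)$ \emph{regular} if $X\in\mathcal G$ and, for all $k$ and all $S\subseteq V_k$ with $|S|\le2q$, the matrix $X_k$ is injective on $\col(W_k)+\R^S$. For fixed $\theta$, this is an open condition on $X$.

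\subsection{Uniqueness}\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{theo:generic}]
Let $\mathcal Z=\Phi(\{\theta\in\Theta_b:\Lambda\Lambda^\T\in\mathcal B\})$. By (S3), there is a semialgebraic map $z\mapsto\theta(z)=(\Lambda(z),\Psi(z))\in\Theta_b$ on $\mathcal Z$ with
\[
\Phi(\theta(z))=z,\qquad \Lambda(z)\Lambda(z)^\T\in\mathcal B.
\]
Split $\mathcal Z$ into finitely many semialgebraic $C^1$ manifolds on each of which $\theta(z)$ is $C^1$ and the ranks of $\Lambda(z)$ and $dF_{\Lambda(z)}$ are constant. Fix one of them, $Y$. It suffices to show that the set of $X$ having an MLE with $\Phi(\hat\theta)\in Y$ is null. For $z\in Y$, write $\Lambda=\Lambda(z)$ and define
\[
J_z=T_zY+\{(\Lambda\Delta^\T+\Delta\Lambda^\T)_O:\ \Delta\in\R^{d\times q}\}.
\]

\emph{Step 1: $\dim J_z>\dim Y$ for every $z\in Y$.} Suppose not. Then $v=(\Lambda\Delta^\T+\Delta\Lambda^\T)_O$ lies in $T_zY$ for every $\Delta$. The off-diagonal part of $z$ equals $F(\Lambda(z))$ throughout $Y$. Differentiating this identity along $v$ gives $dF_\Lambda\Delta=dF_\Lambda(d\Lambda_zv)$. Hence
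\[
\im d\Lambda_z+\ker dF_\Lambda=\R^{d\times q}.
\]
By Lemma~\ref{lemma:avg}, $\mathcal B$ contains a nonempty open subset of some $\mathcal S_r$. This contradicts thinness.

\emph{Step 2: the likelihood equations.} Suppose $X$ has an MLE with image $z\in Y$. Then $\theta(z)$ has the same likelihood and is also an MLE. By Lemma~\ref{lemma:reg}, after discarding a null set of data, $(\theta(z),X)$ is regular. The derivative of $f(\cdot\,;X)$ at $z$ vanishes on $T_zY$, because $Y\subseteq\Phi(\Theta_b)$. It vanishes on the second summand of $J_z$, because $\Lambda$ is unconstrained. Let $v_k$ be the $V_k\times V_k$ block of $v$, and put $H_k=\Sigma_k^{-1}v_k\Sigma_k^{-1}$. Then
\begin{equation}\label{eq:score}
\sum_k\tr(X_kH_kX_k^\T)=\sum_kn_k\tr(\Sigma_k^{-1}v_k)\qquad\text{for all }v\in J_z .
\end{equation}

\emph{Step 3: for fixed $z$, these equations in $X$ have independent gradients wherever $(\theta(z),X)$ is regular.} The gradient of the equation indexed by $v$ is $(2X_kH_k)_k$. Suppose it is zero. Since $J_z\subseteq\im d\Phi_{\theta(z)}$, we have $v=(\Lambda\Delta^\T+\Delta\Lambda^\T+\dot\Psi)_O$ for some $\Delta$ and some diagonal $\dot\Psi$. By \eqref{eq:wood}, for each $k$,
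\[
H_k=D+W_kB^\T+BW_k^\T
\]
for some diagonal $D$ and some $B\in\R^{|V_k|\times q}$. Thus $\rank(X_kD)\le2q$. By \eqref{eq:sparse}, $D$ is supported on a set $S$ with $|S|\le2q$.

Let $\mathcal V=\col(W_k)+\R^S$. The symmetric form $H_k$ vanishes on $\mathcal V^\perp\times\mathcal V^\perp$, and its kernel contains the row space of $X_k$. Regularity gives $\ker X_k\cap\mathcal V=\{0\}$, so this row space and $\mathcal V^\perp$ together span $\R^{V_k}$. Hence $H_k=0$ for all $k$, and $v=0$.

\emph{Step 4: dimension count.} Consider the semialgebraic set of pairs $(z,X)$ for which $z\in Y$, $(\theta(z),X)$ is regular, and \eqref{eq:score} holds. By Steps 1 and 3, its fiber over $z$ has dimension at most $N-\dim J_z\le N-\dim Y-1$. By (S2), the set has dimension less than $N$, so its projection to the data space is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(i) Let $\mathcal B$ consist of those $\Gamma\in\mathcal S_0\cup\cdots\cup\mathcal S_q$ for which some positive semidefinite $\Gamma'\ne\Gamma$ with $\rank\Gamma'\le\rank\Gamma$ agrees with $\Gamma$ on $E$. This set is semialgebraic and does not contain $0$.

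Suppose $\mathcal B\cap\mathcal S_r$ has nonempty interior for some $r\ge1$. Then each $L$ in a nonempty open subset of $\R^{d\times r}$ has a partner $L'\in\R^{d\times r}$ such that $LL^\T$ and $L'L'^\T$ differ but agree on $E$. Appending the same $q-r$ arbitrary columns to $L$ and $L'$ preserves both properties. This contradicts Definition~\ref{def:compl}, so $\mathcal B$ is thin.

Take $X$ outside the null sets of Theorem~\ref{theo:generic} and Lemma~\ref{lemma:blocks}. Any two MLEs then have the same $\Sigma_O$. If their matrices $\Gamma$ differed, one of maximal rank would lie in $\mathcal B$, which is excluded. So they have the same $\Gamma$. Since $O$ contains the diagonal, they also have the same $\Psi$.

Two minimizers over $\{\psi_i>0\}$ are both minimizers over $\Theta_b$ for a small rational $b$. That case therefore follows by taking a countable union of null sets.

(ii) Consider the set of $\theta$ with all $\psi_i>b$ for which some $\theta'\in\Theta_b$ has $\Phi(\theta')=\Phi(\theta)$ and $\Gamma'\ne\Gamma$. It is semialgebraic. It has positive measure by the remark after Definition~\ref{def:compl} and Fubini's theorem. So it contains a nonempty open set $\mathcal U$, on which we may assume that all $q\times q$ minors of $\Lambda$ are nonzero.

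Let $M=\Phi(\R^{d\times q}\times\R^d)$. By (S4) and the submersion theorem, there are $z^0\in\Phi(\mathcal U)$ and a closed ball $\mathcal N$ centered at $z^0$ such that $M\cap\mathcal N$ is compact and contained in $\Phi(\mathcal U)$. Since $n_k\ge|V_k|$, we can choose $X^0$ with $X_k^{0\T}X^0_k=n_kz^0_k$ for all $k$.

For positive definite $S$, the function $\Sigma\mapsto\log\det\Sigma+\tr(S\Sigma^{-1})$ has the unique minimizer $S$. It tends to infinity outside compact subsets of the positive definite cone, locally uniformly in $S$. Hence, for all $X$ near $X^0$,
\begin{equation}\label{eq:coercive}
f(z;X)>f(z^0;X)\quad\text{for all }z\notin\mathcal N\text{ with positive definite blocks}.
\end{equation}
For these $X$, the minimum over either parameter space is attained at a point of $\mathcal U$, so the MLE is not unique.

Finally, let $d>2q$. For $\theta\in\mathcal U$, deleting any row of $\Lambda$ leaves two disjoint submatrices of rank $q$. Under this condition $\Sigma$ determines $(\Gamma,\Psi)$ (Anderson and Rubin, 1956, Theorem~5.1). So $\Gamma'\ne\Gamma$ implies $\Sigma'\ne\Sigma$.
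\end{proof}

\subsection{Linkage}\label{app:linkage}

\begin{proof}[Proof of Theorem~\ref{theo:count}]
Take $\Lambda$ such that any $q$ rows are independent and (S4) holds for $F$. Let $F(\Lambda')=F(\Lambda)$. The tangent space to the image of $F$ at this point is $\im dF_\Lambda$, so $\im dF_{\Lambda'}\subseteq\im dF_\Lambda$. This comparison of tangent spaces follows Connelly (2005).

For each $i$, choose a set $N_i\subseteq\{1,\ldots,i-1\}$ of size $m_i$ that lies in a common block with $i$. The edge set $E'=\{\{i,j\}:j\in N_i\}$ has more than $\kappa-d$ elements, while $\rank dF_\Lambda\le\dim\mathcal S_q=\kappa-d$. So some nonzero vector supported on $E'$ is orthogonal to $\im dF_\Lambda$, and hence to $\im dF_{\Lambda'}$. Write it as a symmetric matrix $\Omega$ with zero diagonal. Its inner product with $dF_\Lambda\Delta$ is $\tr(\Delta^\T\Omega\Lambda)$, so
\[
\Omega\Lambda=\Omega\Lambda'=0 .
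\]

Let $a^\T$ be the last nonzero row of $\Omega$, say row $i$, and let $S$ be its support. By symmetry $S\subseteq N_i$, so $S$ lies in one block $V_k$. We have $\Lambda^\T a=\Lambda'^\T a=0$, and in particular $|S|\ge q+1$. The matrix $(\Gamma-\Gamma')_{SS}$ is diagonal and annihilates $a_S$, which has no zero entry. Hence $\Gamma_{SS}=\Gamma'_{SS}$.

Choose $U\subseteq S$ with $|U|=q$. Then $\Lambda_U$ is invertible and $\Lambda'_U=\Lambda_UQ$ for an orthogonal $Q$. For $j\in V_k\setminus U$, the equation $\Lambda'_U\lambda_j'=\Lambda_U\lambda_j$ gives $\lambda'_j=Q^\T\lambda_j$. So $\Lambda'_k=\Lambda_kQ$. The same step extends this identity to every block sharing $q$ variables with $V_k$, and by $q$-linkage to all blocks. Thus $\Lambda'=\Lambda Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:size}]
Order the blocks so that each, after the first, shares at least $q$ variables with an earlier one. Number the variables in order of first appearance. The first $q$ variables contribute $q(q-1)/2$ to $\sum_im_i$. For the other variables that first appear in $V_k$, the numbers $|V_k\cap\{1,\ldots,i-1\}|$ are consecutive integers, all at least $q$, ending at $|V_k|-1\ge q+s-1$. Their average is at least $q+(s-1)/2$. Therefore
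\[
d+\sum_im_i-\kappa\ \ge\ \tfrac12(d-q)(s-1)-q\ >\ 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:decomp}]
Number the variables in order of first appearance in \eqref{eq:rip}. Let $\{h,i\}\in E$ with $h<i$, and let $V_k$ be the first block containing both. Then $i$ first appears in $V_k$, since otherwise both would lie in $U_k\subseteq V_{j(k)}$. So $m_i$ counts all earlier neighbors of $i$, and $\sum_im_i=|E|$. Sufficiency now follows from Theorem~\ref{theo:count}.

If $d+|E|<\kappa$, the map $\Gamma\mapsto(\Gamma_{ij})_{\{i,j\}\in E}$ on $\mathcal S_q$ has rank less than $\dim\mathcal S_q$. Its fibers have positive dimension on the open set where its rank is maximal. So the design is not completable.

If the design is not $q$-linked, then $|U_k|<q$ for some $k\ge2$. Consider the tree on the blocks with edges $\{l,j(l)\}$. By \eqref{eq:rip}, the blocks containing a given variable form a subtree. Deleting the edge $\{k,j(k)\}$ therefore splits the blocks into two groups whose unions $A\supseteq V_k$ and $A'\supseteq V_{j(k)}$ meet in $U_k$. No block contains another, so there are $i\in A\setminus U_k$ and $h\in A'\setminus U_k$.

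Suppose any $q$ rows of $\Lambda$ are independent. Then some unit vector $u$ is orthogonal to the rows indexed by $U_k$, but to neither $\lambda_i$ nor $\lambda_h$. Reflecting the rows indexed by $A$ in $u^\perp$ preserves $F(\Lambda)$ and changes $\Gamma_{ih}$. So the design is not completable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rigid}]
The stated instance of the hypothesis follows from Theorem~\ref{theo:count} applied to single blocks. Under the hypothesis, for almost every $\Lambda$, the equality $F(\Lambda')=F(\Lambda)$ forces $\|\lambda'_i\|=\|\lambda_i\|$ for all $i$.

Form the cone over $G$ by adding a vertex adjacent to all others, and place it at the origin. For such $\Lambda$, $F(\Lambda')=F(\Lambda)$ holds exactly when the placements $(0,\lambda_1,\ldots,\lambda_d)$ and $(0,\lambda'_1,\ldots,\lambda'_d)$ of the cone have equal edge lengths. They are congruent exactly when $\Gamma'=\Gamma$. Either all generic placements of a graph are globally rigid or none is (Gortler et al., 2010). So, by translation invariance, (a) says that the cone is generically globally rigid in $\R^q$. By the coning theorem of Connelly and Whiteley (2010), this holds if and only if $G$ is generically globally rigid in $\R^{q-1}$.

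Since $d\ge q+1$, the theorems of Connelly (2005) and Gortler et al.\ (2010) show that (b) is equivalent to the following: for generic $x\in\R^{d\times(q-1)}$, some symmetric matrix of rank $d-q$ that vanishes outside $O$ annihilates $(\mathbf 1,x)$. Almost every $\Lambda$ equals $D(\mathbf 1,x)$ with $x$ generic and $D$ diagonal and invertible. The substitution $\Omega\mapsto D\Omega D$ then identifies this condition with (c).
\end{proof}

\subsection{Statistical properties of the MLE}\label{app:asym}

\begin{proof}[Proof of Corollary~\ref{coro:asym}]
Let $Y$ be the open set, of full measure, on which $\rank\Lambda=q$ and $dF_\Lambda$ has maximal rank. Take $\Lambda^*\in Y$ for which the implication in Definition~\ref{def:compl} holds. Lemma~\ref{lemma:avg}, applied to the identity map on $Y$, shows that $(\Gamma,\Psi)\mapsto\Sigma_O$ is an immersion at the true value. So $\mathcal I$ is positive definite.

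The sample covariance matrices converge to the true blocks. The argument for \eqref{eq:coercive}, applied to $f/n$, then gives $\hat\Sigma_O\to\Sigma^*_O$. The diagonal of $\hat\Sigma$ bounds $(\hat\Lambda,\hat\Psi)$, and every limit point has covariance blocks $\Sigma^*_O$. By the choice of $\Lambda^*$, it follows that $(\hat\Gamma,\hat\Psi)\to(\Gamma^*,\Psi^*)$.

The estimator thus eventually lies in the chart and solves the score equations there. Divided by $\sqrt n$, the score at $\vartheta^*$ tends to $N(0,\mathcal I)$. Divided by $n$, the negative Hessian of the log-likelihood tends to $\mathcal I$ uniformly on shrinking neighborhoods of $\vartheta^*$, because it is a smooth function of $\vartheta$, the ratios $n_k/n$ and the sample covariances. Taylor expansion gives both limits.
\end{proof}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[\sc Averaging]\label{lemma:avg}
Let the design be $q$-completable. Let $y\mapsto\Lambda(y)$ be a $C^1$ map from a manifold $Y$ to $\R^{d\times q}$ along which $r=\rank\Lambda(y)$ and $\rank dF_{\Lambda(y)}$ are constant. Suppose that at some $y_0$, with $\Lambda=\Lambda(y_0)$,
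\begin{equation}\label{eq:span}
\im d\Lambda_{y_0}+\ker dF_\Lambda=\R^{d\times q}.
\end{equation}
Then $\Lambda\Delta^\T+\Delta\Lambda^\T=0$ for all $\Delta\in\ker dF_\Lambda$, and $\{\Lambda(y)\Lambda(y)^\T:y\in Y\}$ contains a nonempty open subset of $\mathcal S_r$.
\end{lemma}

\begin{proof}
The pairs $(y,\Delta)$ with $dF_{\Lambda(y)}\Delta=0$ form a $C^1$ vector bundle over $Y$. By \eqref{eq:span}, the map $(y,\Delta)\mapsto\Lambda(y)+\Delta$ is a submersion at $(y_0,0)$. It is therefore an open map on a neighborhood $\mathcal N$ of that point. So the implication in Definition~\ref{def:compl} holds at $\Lambda(y)+\Delta$ for a dense set of $(y,\Delta)\in\mathcal N$. Since $F$ is quadratic,
\[
F(\Lambda(y)+\Delta)-F(\Lambda(y)-\Delta)=2\,dF_{\Lambda(y)}\Delta=0 .
\]
On the dense set, the matrices $\Lambda(y)\pm\Delta$ therefore give the same $\Gamma$. This means that $\Lambda(y)\Delta^\T+\Delta\Lambda(y)^\T=0$. By continuity the identity holds on all of $\mathcal N$, and by linearity it holds on the whole fiber over $y_0$. This is the first claim.

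Let $\gamma(\Lambda)=\Lambda\Lambda^\T$. The first claim says $\ker dF_\Lambda\subseteq\ker d\gamma_\Lambda$. By \eqref{eq:span}, the differential of $y\mapsto\gamma(\Lambda(y))$ at $y_0$ thus has image
\[
\{\Lambda\Delta^\T+\Delta\Lambda^\T:\Delta\in\R^{d\times q}\}=\{\Gamma A^\T+A\Gamma:A\in\R^{d\times d}\}.
\]
This is the tangent space at $\Gamma$ to $\mathcal S_r$, which is the orbit of $\Gamma$ under congruence. So the map is a submersion into $\mathcal S_r$ at $y_0$, and the second claim follows.
\end{proof}

\begin{lemma}[\sc Regularity]\label{lemma:reg}
Consider any design with $n_k\ge\min\{|V_k|,n_*\}$ for all $k$. For almost every $X$, the pair $(\theta,X)$ is regular for every MLE $\theta$.
\end{lemma}

\begin{proof}
\emph{Stationarity.} Let $X_{k,i}$ be the column of $X_k$ for variable $i$. Write $k\ni i$ for $i\in V_k$, and put $n_{(i)}=\sum_{k\ni i}n_k$. In the coordinates $(W,\Psi)$, Equation~\eqref{eq:wood} gives
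\[
f=\sum_i\Big(n_{(i)}\log\psi_i+\psi_i^{-1}\sum_{k\ni i}\|X_{k,i}\|^2\Big)+\sum_k\big\{n_k\log\det C_k-\tr(X_kW_kC_k^{-1}W_k^\T X_k^\T)\big\}.
\]
Put $Z_k=X_kW_kC_k^{-1}$. The differential of the $k$-th term in braces is
\[
\tr\{(n_kC_k^{-1}+Z_k^\T Z_k)\,dC_k\}-2\tr(Z_k^\T X_k\,dW_k).
\]
Let $A_i=\sum_{k\ni i}(n_kC_k^{-1}+Z_k^\T Z_k)$, which is positive definite, and let $I=\{i:\psi_i>b\}$. The definition of $Z_k$, stationarity in $W$, and stationarity in $\psi_i$ for $i\in I$ give
\begin{align}
X_kW_k&=Z_kC_k &&(k=1,\ldots,K),\label{eq:e1}\\
\textstyle\sum_{k\ni i}Z_k^\T X_{k,i}&=A_i\lambda_i &&(i\in V),\label{eq:e2}\\
\textstyle\sum_{k\ni i}\|X_{k,i}\|^2&=n_{(i)}\psi_i+\lambda_i^\T A_i\lambda_i &&(i\in I).\label{eq:e3}
\end{align}
When $I=V$, these are the fixed-point equations of the EM algorithm of Vinci (2024).

\emph{Failure of regularity.} Suppose $X\in\mathcal G$ has an MLE for which regularity fails in block $l$, with the set $S$. Then $X_l$ is not injective, so $n_l<|V_l|$ and hence $n_l\ge n_*$. There are $x\in\R^q$ and $g\in\R^S$ with $W_lx+g\ne0$ and $X_l(W_lx+g)=0$. Setting $y=-C_lx$, we obtain
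\begin{equation}\label{eq:e4}
X_lg=Z_ly .
\end{equation}
Put $\tilde W_l=(W_l,g)$, and $\tilde W_k=W_k$ for $k\ne l$. Define
\[
r_k=\rank\tilde W_k,\qquad s_k=\rank Z_k=\rank(X_k\tilde W_k).
\]
Then $s_k\le\min\{r_k,q,n_k\}$ for all $k$, and $s_l<r_l$. Let $\mathcal R_i\subseteq\R^q$ be the sum of the row spaces of the $Z_k$ with $k\ni i$, and let $\rho_i=\dim\mathcal R_i$. By \eqref{eq:e2}, $\lambda_i\in A_i^{-1}\mathcal R_i$.

There are finitely many possibilities for $l,S,I,(r_k),(s_k),(\rho_i)$. Fix one of them. We show that the corresponding data form a null set.

\emph{Counting unknowns.} Let $\eta=((C_k),(Z_k),g,y,\Lambda,\Psi)$. Each $C_k$ is symmetric, $Z_k$ has rank $s_k$, and $(g,y)$ has at most $3q$ coordinates. Given these, $\lambda_i$ lies in a space of dimension $\rho_i$. Also $\psi_i=b$ for $i\notin I$. So $\eta$ ranges over a semialgebraic set of dimension at most
\[
u=\tfrac12Kq(q+1)+\sum_ks_k(n_k+q-s_k)+3q+\sum_i\rho_i+|I| .
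\]

\emph{Counting equations.} Fix $\eta$, and view \eqref{eq:e1}--\eqref{eq:e4} as equations in $X\in\mathcal G$. Their gradients span $\mathcal L_1+\mathcal L_2+\mathcal L_3$, where
\begin{align*}
\mathcal L_1&=\{(B_k\tilde W_k^\T)_k:\ B_k\text{ arbitrary}\}, &\dim\mathcal L_1&=\textstyle\sum_kn_kr_k,\\
\mathcal L_2&=\{(Z_k\Delta_{V_k}^\T)_k:\ \Delta\in\R^{d\times q}\}, &\dim\mathcal L_2&=\textstyle\sum_i\rho_i,\\
\mathcal L_3&=\{(X_kD_{V_kV_k})_k:\ D\text{ diagonal, supported on }I\}, &\dim\mathcal L_3&=|I|.
\end{align*}
The $k$-th component of an element of $\mathcal L_1\cap\mathcal L_2$ has column space in $\col(Z_k)$ and row space in $\col(\tilde W_k)$. So $\dim(\mathcal L_1\cap\mathcal L_2)\le\sum_ks_kr_k$.

The $k$-th component of an element of $\mathcal L_1+\mathcal L_2$ has rank at most $r_k+s_k$. This is at most $2q$ for $k\ne l$, and at most $2q+1$ for $k=l$. If the element also lies in $\mathcal L_3$, then \eqref{eq:sparse} shows that $D$ has at most $2qK+1$ nonzero entries. An $m$-dimensional space of vectors contains a vector with at least $m$ nonzero entries. So $\dim(\mathcal L_3\cap(\mathcal L_1+\mathcal L_2))\le2qK+1$.

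At every solution, the Jacobian therefore has rank at least
\[
c=\sum_k(n_k-s_k)r_k+\sum_i\rho_i+|I|-2qK-1 ,
\]
and the solutions $X$ form a set of dimension at most $N-c$.

\emph{Conclusion.} By (S2), the pairs $(\eta,X)$ form a set of dimension at most $N+u-c$, and
\begin{align*}
u-c&=\tfrac12Kq(q+1)+2qK+3q+1+\sum_k\{qs_k-(n_k-s_k)(r_k-s_k)\}\\
&\le\tfrac12Kq(3q+5)+3q+1-(n_l-q)\ =\ n_*-1-n_l\ <\ 0 .
\end{align*}
Its projection to the data space is therefore null.
\end{proof}

\begin{lemma}[\sc Uniqueness of the fitted blocks]\label{lemma:blocks}
Under the assumptions of Lemma~\ref{lemma:reg}, for almost every $X$, all MLEs have the same $\Sigma_O$.
\end{lemma}

\begin{proof}
Let $h(X)=\min_{\theta\in\Theta_b}f(\theta;X)$. Since $\Sigma_k^{-1}\preceq b^{-1}I$, the function $h(X)-b^{-1}\sum_k\|X_k\|_F^2$ is a pointwise minimum of concave functions. It is finite and concave, so $h$ is differentiable almost everywhere. Take a point $X$ of differentiability at which Lemma~\ref{lemma:reg} applies.

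For any MLE $\theta$, the nonnegative function $f(\theta;\cdot)-h$ vanishes at $X$. Hence $\nabla_{X_k}h=2X_k\Sigma_k^{-1}$. So two MLEs $\theta,\theta'$ satisfy $X_k\Sigma_k^{-1}=X_k(\Sigma'_k)^{-1}$ for every $k$.

Fix $k$. Put $R=W_kC_k^{-1}W_k^\T$, define $R'$ likewise, and let $D=\Psi_k^{-1}-(\Psi'_k)^{-1}$. By \eqref{eq:wood},
\[
X_k(R-D)=X_kR'.
\]
Thus $\rank(X_kD)\le2q$, and $D$ has at most $2q$ nonzero entries by \eqref{eq:sparse}. By regularity of $\theta$ and of $\theta'$, the matrix $X_k$ is injective on $\col(R-D)$ and on $\col(R')$.

A symmetric matrix $P$ on whose column space $X_k$ is injective is determined by $X_kP$, through the Nystr\"om formula
\[
P=(X_kP)^\T(X_kPX_k^\T)^+(X_kP),
\]
where $+$ denotes the Moore--Penrose inverse. To check the formula, write $P=UCU^\T$ with $C$ invertible and $X_kU$ of full column rank. It follows that $R-D=R'$, that is, $\Sigma_k=\Sigma'_k$.
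\end{proof}

\end{document}
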